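# CAUTIOUS WEIGHTS: HORIZON-LINEAR EQUILIBRIUM TRANSFER FOR MARKOV GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much can players gain by deviating from a lifted abstract equilibrium? Let $H=1/(1-\gamma)$, and suppose merged states have best-response action values within $\varepsilon_Q$ of each other. The value-level transfer theorem of STRATA (Anonymous, 2026) bounds the summed gains of $N$ players by $2NH^2\varepsilon_Q$. We remove a factor $2H$. For every general-sum Markov game and every partition, there is one weighting, shared by all players, and an equilibrium of the resulting abstract game whose summed gains are at most $NH\varepsilon_Q$ at every ground state. The constant is optimal. The weighting is the strategy of an added player who picks class representatives to minimize welfare. In constant-sum games that player is indifferent, so the bound holds for every weighting and every abstract equilibrium. In general-sum games the weighting must be chosen together with the equilibrium. For an individual player, the best guarantee that shared weights can give is $\Theta(\min\{N,H\}H\varepsilon_Q)$. For arbitrary weights, a linear program decides which payoff structures lose $H$ and which lose $H^2$. Our bound also holds with the distortion averaged along the occupancy of abstract deviators. The occupancy-weighted bound left open in STRATA, which averages along equilibrium play, is false whatever weights are used.

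## 1 INTRODUCTION

An abstract game is specified by a partition of the states and a weighting inside each class. Transfer theorems for games have concentrated on the partition. STRATA (Anonymous, 2026) asks that merged states have similar best-response values against the profile being played, a criterion it calls D2. Its Theorem 2 says that, under any weighting, an abstract $\hat\varepsilon$-equilibrium lifts to a profile in which each player gains at most

$$H\hat\varepsilon+2H^2\varepsilon_Q \tag{1}$$

by deviating, from any state. On that paper's soccer games, the resulting bound is often about as large as the largest possible exploitability.

With one agent, the second factor of $H$ can be removed by representing each class by its least favorable states (Petrik & Subramanian, 2014). In a game, a state that is bad for one player may be good for another, and one weighting cannot be pessimistic for everybody (Theorem 6). We show that pessimism about the *sum* of the payoffs is enough. It bounds the sum of the deviation gains, and gains are nonnegative, so it bounds each of them.

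**Contributions.** (1) A transfer theorem for $N$-player general-sum games that is linear in $H$, does not amplify $\hat\varepsilon$, and holds at every state, with a proof that the weightings it needs always exist (§3, §4). It uses a criterion weaker than D2 and extends to correlated play. For constant-sum games it improves (1), summed over players, with no added hypothesis. (2) Matching lower bounds. The constant for the summed gains is exact, the dependence on $N$ of an individual gain is determined up to a constant, and the weighting cannot be fixed before the equilibrium (§5.1). (3) The worst case under arbitrary weights for each linear payoff structure, up to a factor $1+\gamma$ (§5.2). (4) An answer to STRATA's question about occupancy-weighted distortion (§5.3).

Table 1: Guarantees at every state for an exact abstract equilibrium, in units of $\varepsilon_Q$.

| games | weighting | summed gains | one player's gain |
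|---|---|---|---|
| general-sum (STRATA) | any | $2NH^2$ | $2H^2$ |
| general-sum (Theorem 2) | cautious | $NH$, optimal constant | $\min\{N,2H\}H$, optimal order |
| constant-sum (Corollary 3) | any | $NH$, attained | $NH$, attained if $H\ge N-1$ |

## 2 PRELIMINARIES

Let $G=(N,\mathcal S,\{\mathcal A_i\},P,\{r_i\},\gamma,\mu_0)$ be a finite Markov game with $0<\gamma<1$. Profiles are stationary. An abstraction is a surjection $\phi:\mathcal S\to\mathcal Z$, and we identify $z$ with the class $\phi^{-1}(z)$. A *weighting* is a probability distribution $w(\cdot|z)$ on each class. It depends neither on the player nor on the action. The abstract game $\hat G_{\phi,w}$ has

$$\hat r_i(z,a)=\sum_{s\in z}w(s|z)\,r_i(s,a),\qquad \hat P(z'|z,a)=\sum_{s\in z}\sum_{s'\in z'}w(s|z)\,P(s'|s,a).$$

An abstract profile $\hat\pi$ lifts to $\pi=\hat\pi\circ\phi$. Against $\pi_{-i}$, player $i$ faces a ground MDP with optimal values $V_i^\star$ and $Q_i^\star$. These always refer to the profile under discussion, and deviators see the ground state. The *gain* is $g_i=V_i^\star-V_i^\pi\ge0$, and

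$$\mathrm{GAP}(\pi)=\max_s\sum_i g_i(s),\qquad \mathrm{EXP}(\pi)=\mathbb E_{s\sim\mu_0}\sum_i g_i(s).$$

Hats denote the same objects in $\hat G_{\phi,w}$. The profile $\hat\pi$ is an $\hat\varepsilon$-Markov perfect equilibrium ($\hat\varepsilon$-MPE) if $\hat g_i(z)\le\hat\varepsilon$ for all $i,z$, and an MPE if $\hat\varepsilon=0$. This is the equilibrium notion in (1). The D2 distortion is

$$\varepsilon_i(z)=\max_{a_i}\max_{s,s'\in z}\big|Q_i^\star(s,a_i)-Q_i^\star(s',a_i)\big|,\qquad \varepsilon_Q=\max_{i,z}\varepsilon_i(z).$$

## 3 TRANSFER LINEAR IN THE HORIZON

**Definition 1 (Shared best responses, D3).** *Let*

$$\xi_i(z)=\max_{s\in z}V_i^\star(s)-\max_{a_i}\sum_{s\in z}w(s|z)\,Q_i^\star(s,a_i),$$

*and let $\sigma_i(z)$ attain the second maximum. Let $\hat d_{i,z}$ be the normalized discounted occupancy of $(\sigma_i,\hat\pi_{-i})$ in $\hat G_{\phi,w}$ from $z$. Put $\bar\xi_i(z)=\sum_{z'}\hat d_{i,z}(z')\,\xi_i(z')$.*

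For the next definition, fix $\lambda\in\mathbb R^N_{\ge0}$. Unless stated otherwise, $\lambda=(1,\dots,1)$. Let $\rho(s)=\sum_i\lambda_i r_i^\pi(s)$ be the one-step welfare, and put $W=\sum_i\lambda_iV_i^\pi$ and $\hat W=\sum_i\lambda_i\hat V_i^{\hat\pi}$. Let $\varepsilon_W$ be the largest difference of $W$ between two states of one class.

**Definition 2 (Cautious weighting).** *Let $\underline W$ be the unique solution of the Bellman equation*

$$\underline W(z)=\min_{s\in z}\Big[\rho(s)+\gamma\sum_{s'}P^\pi(s'|s)\,\underline W(\phi(s'))\Big]. \tag{2}$$

*The weighting is $\eta$-cautious for $\hat\pi$ if $\hat W\le\underline W+\eta$, and cautious if this holds with $\eta=0$.*

Caution is checked by solving one MDP on $\mathcal Z$. It involves no ground value function.

**Theorem 1 (Linear transfer).** *Let $\hat\pi$ be any abstract profile and let $w$ be $\eta$-cautious for it. For every $s$, with $z=\phi(s)$,*

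$$\sum_i\lambda_i\,g_i(s)\;\le\;\sum_i\lambda_i\big(\hat g_i(z)+H\bar\xi_i(z)\big)+\min\{\eta,\,H\varepsilon_W\}.$$

*Moreover $\bar\xi_i\le\varepsilon_Q$. Thus for $\lambda=(1,\dots,1)$, an $\hat\varepsilon$-MPE has $\mathrm{GAP}(\pi)\le N\hat\varepsilon+NH\varepsilon_Q+\eta$.*

**Theorem 2 (Cautious equilibria exist).** *For every $G$, $\phi$ and $\lambda$ there are a weighting $w$ and an MPE $\hat\pi$ of $\hat G_{\phi,w}$ such that $w$ is cautious for $\hat\pi$. For $\lambda=(1,\dots,1)$, every such pair satisfies*

$$\mathrm{GAP}(\pi)\le\frac{N\varepsilon_Q}{1-\gamma}.$$

**Corollary 3 (Constant-sum games).** *If $\sum_i\lambda_ir_i(s,a)$ is constant, every weighting is cautious for every profile. In particular, in a constant-sum game, for all $w$ and $\hat\pi$,*

$$\mathrm{GAP}(\pi)\le\widehat{\mathrm{GAP}}(\hat\pi)+NH\varepsilon_Q.$$

Corollary 3 applies to STRATA's zero-sum experiments as they were run. Its 649-class soccer partition has $\varepsilon_Q=0.097$ at $\gamma=0.9$. The guarantee for that partition falls from the reported $38.7$ to $1.94$. The reported exact gap is $0.073$, and the largest possible gap is about $40$.

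**Proposition 4 (Nesting).** *Let $\varepsilon_i^0(z)$ be $\varepsilon_i(z)$ with each pair $s,s'$ compared only on actions optimal at $s$ or at $s'$. For every weighting,*

$$0\le\xi_i(z)\le\varepsilon_i^0(z)\le\varepsilon_i(z),\qquad \xi_i(z)\le\max_{s,s'\in z}\big(V_i^\star(s)-V_i^\star(s')\big)+\max_{s\in z}g_i(s).$$

So the values of dominated actions need not be compared. Proposition 10 of STRATA must still compare actions within a margin of $2H$ times the tolerance. Here the margin is zero. The last inequality is a converse: if the lift is an exact MPE whose values are constant on classes, the D3 distortion vanishes.

**Correlated play and the model level.** Theorem 1 also holds for correlation devices (Remark 1). Under cautious weights, its proof also halves the distortion term in STRATA's model-level exploitability bound (Remark 2). All proofs appear in Appendix A.

## 4 CHOOSING THE WEIGHTS IS A GAME WITH ONE MORE PLAYER

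The cautious weighting depends on the equilibrium, and the equilibrium depends on the weighting. One auxiliary game determines both.

**The augmented game.** The game $G^+$ has state space $\mathcal Z$ and players $0,1,\dots,N$. At $z$, player $0$ picks a state $s\in z$ while the others simultaneously pick a joint action $a$. Player $i\ge1$ receives $r_i(s,a)$, and player $0$ receives $-\sum_i\lambda_ir_i(s,a)$. The next state is $\phi(s')$ with $s'\sim P(\cdot|s,a)$.

A stationary strategy of player $0$ is a weighting, and the MPEs of $G^+$ are exactly the pairs of Theorem 2. An $\hat\varepsilon$-MPE of $G^+$ gives $\mathrm{GAP}(\pi)\le(N+1)\hat\varepsilon+NH\varepsilon_Q$ (Appendix A.3).

**Refinement.** STRATA's loop solves the abstract game, splits the classes with $\varepsilon_i(z)>\varepsilon$, and repeats. It stops after at most $|\mathcal S|-1$ rounds of splitting, whichever solver is used. If each round solves $G^+$, the output has $\mathrm{GAP}\le NH\varepsilon$.

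One can instead keep uniform weights and also split any class on which the scalar $W$ varies by more than $\varepsilon$. Theorem 1 then gives $\mathrm{GAP}\le(N+1)H\varepsilon$ for the final abstract MPE, in any general-sum game.

## 5 LOWER BOUNDS

### 5.1 WHAT THE BEST WEIGHTING CAN DO

**Proposition 5 (The constant is optimal).** *For all $N$, $\gamma$ and $k\ge2$ there are a game and a partition in which every lifted profile has $\varepsilon_Q=1$ and $\mathrm{EXP}(\pi)=(1-1/k)NH$.*

Theorem 2 allows the whole sum $NH\varepsilon_Q$ to fall on one player. The next result shows that, up to a constant and for $N\le H$, no weighting can prevent this.

**Theorem 6 (The cost of sharing one weighting).** *For all $N\ge6$ and $\gamma$ there are a game, with two actions per player and at most $3N$ states, and a partition with the following property. For every weighting $w$ and every MPE of $\hat G_{\phi,w}$, the lift has $\varepsilon_Q=2$ and*

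$$\max_{i,s}g_i(s)\ge\frac{\gamma}{16}\min\{N-5,\,H\}\,H\varepsilon_Q.$$

Consider the best bound on $\max_{i,s}g_i(s)$ that can be guaranteed in all games by choosing the weighting and the abstract MPE. For all $N$ and $\gamma$ it lies between

$$\tfrac1{64}\min\{N,H\}\,H\varepsilon_Q\qquad\text{and}\qquad\min\{N,2H\}\,H\varepsilon_Q.$$

The upper bound combines Theorem 2 with (1). The lower bound follows from Theorem 6 when $N\ge10$ and $\gamma\ge1/2$. Otherwise $\min\{N,H\}\le9$, and it follows from Proposition 5 with $k=2$.

**Proposition 7 (The weighting cannot be fixed first).** *For $\gamma\ge2/3$ there are a two-player game with three states and a partition such that every weighting admits an abstract MPE with $\varepsilon_Q=1$ and $\max_sg_1(s)\ge(3\gamma-2)H^2/4$.*

### 5.2 WHICH PAYOFF STRUCTURES TOLERATE ARBITRARY WEIGHTS

Let $L\subseteq\mathbb R^N$ be a subspace on which no coordinate vanishes identically. Consider games whose reward vectors $r(s,a)$ all lie in $L$. Let $\Gamma_i(L,\gamma)$ be the supremum of $g_i(s)/\varepsilon_Q$ over these games and over all states, partitions, weightings and abstract MPEs with $\varepsilon_Q>0$. Define

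$$\kappa_i(B)=\max\{1+v_i:\ v\in L,\ -1\le v_j\le B\text{ for all }j\}.$$

**Theorem 8 (Dichotomy).** *For every such $L$ and every $\gamma$,*

$$H\kappa_i(H)\le\Gamma_i(L,\gamma)\le H\kappa_i\big((1+\gamma)H\big)\le(1+\gamma)H\kappa_i(H).$$

*The same inequalities hold if only uniform weightings are allowed. Let $\Lambda_i=\{\lambda\ge0:\lambda_i\ge1,\ \lambda\perp L\}$. If $\Lambda_i\neq\emptyset$, then $\Gamma_i=H\min_{\lambda\in\Lambda_i}\|\lambda\|_1$ for all sufficiently large $H$. Otherwise $\Gamma_i=\Theta(H^2)$, with constants depending on $L$.*

Two-player zero-sum games have $\Gamma_i=2H$ exactly. So do games between two teams of any sizes whose members receive $r$ and $-r$. Constant-sum games with $N\ge2$ have $\Gamma_i=NH$ once $H\ge N-1$. Identical-interest games have $\Gamma_i\ge H^2+H$. For $L=\mathbb R^N$, the first upper bound is $2H^2$, which is (1) at $\hat\varepsilon=0$.

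### 5.3 WHOSE OCCUPANCY CAN WEIGHT THE DISTORTION?

STRATA (§7 and Appendix C) asks for a bound in terms of the within-class spread averaged along equilibrium play. With $d^\pi$ the normalized discounted ground occupancy from $\mu_0$, we formalize that quantity as

$$\bar\varepsilon(\pi)=\sum_sd^\pi(s)\max_i\varepsilon_i(\phi(s)).$$

Let $\hat d_i=\mathbb E_{s\sim\mu_0}\hat d_{i,\phi(s)}$, and suppose $\hat d_i(z)\le C_i\,d^\pi(z)$ for every class. Averaging Theorem 1 over $\mu_0$ and using Proposition 4 gives, for cautious weights,

$$\mathrm{EXP}(\pi)\le\widehat{\mathrm{EXP}}(\hat\pi)+H\sum_i\mathbb E_{z\sim\hat d_i}\,\xi_i(z)\le\widehat{\mathrm{EXP}}(\hat\pi)+H\bar\varepsilon(\pi)\sum_iC_i.$$

No function of $N$ and $\gamma$ can replace the coefficients $C_i$, even if the weighting is chosen for that purpose.

**Proposition 9 (Equilibrium occupancy is not enough).** *For every $\gamma$ and $C>0$ there are a two-player game with five states and a partition such that $\mathrm{EXP}(\pi)>C\bar\varepsilon(\pi)$ for every weighting and every abstract MPE.*

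## 6 RELATED WORK

**Aggregation for one agent.** Value error linear in $H$, with policy loss quadratic in $H$, goes back to Tsitsiklis & Van Roy (1996). Abel et al. (2016) give the form that (1) extends. Our Lemma 2 is a local version of the classical comparison argument, presented in Li & Bertsekas (2025). D3 is an approximate, profile-relative form of the $a^\star$-irrelevance of Li et al. (2006).

**Removing a horizon factor.** The closest result is that of Petrik & Subramanian (2014), who save a factor $H$ by choosing the weights adversarially. For $N=1$, Theorem 2 is essentially theirs. Van Roy (2006) saves the factor with invariant-distribution weights, for a loss averaged over states. Occupancy weights do not give a guarantee at every state (Remark 3). Dong et al. (2019) obtain linear loss through optimistic $Q$-learning. Russo (2020) obtains it at stationary points of policy gradient, assuming similar $Q^\pi$ for all aggregated policies. Agarwal et al. (2020) average the aggregation error under a comparator's occupancy. All of these concern a single agent.

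**Approximation of Markov games.** Whitt (1980), Sandholm & Singh (2012) and Subramanian et al. (2021) transfer equilibria between games with similar models. Ishibashi et al. (2025) prove a gap of $12H^3\varepsilon$ for two-player zero-sum games with similar minimax action values. That hypothesis differs from D2, and Corollary 3 makes no claim under it. The profile-relative criterion, the refinement loop and the bound (1) are due to STRATA. We know of no earlier improvement of (1) for games.

**Added players.** A fictitious player who receives minus the total payoff is a device of von Neumann & Morgenstern (1944). Ours also has a move. Kattenbelt et al. (2010) let an extra player resolve the abstraction of an MDP. In robust stochastic games (Kardeş et al., 2011), each player faces a separate worst-case model, whereas Theorem 2 produces one abstract game. Bounding nonnegative regrets through their sum is familiar from zero-sum polymatrix games (Cai et al., 2016).

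## 7 LIMITATIONS

For general-sum games, Theorem 2 chooses the weighting with the equilibrium. Proposition 7 shows that this is necessary for a linear bound in $\varepsilon_Q$ alone. We give no efficient solver for $G^+$, and stationary equilibria are PPAD-hard in general (Daskalakis et al., 2023). As in (1), the distortion is measured at the returned profile, so changing the weights can change both $\varepsilon_Q$ and the partition that refinement reaches. The constant in Theorem 6 is not optimized, and Theorem 8 leaves a factor $1+\gamma$ in the quadratic case. We ran no experiments. The soccer figure in §3 is computed from STRATA's reported distortion.

## A PROOFS

### A.1 THREE LEMMAS

For $f:\mathcal S\to\mathbb R$, let

$$(T_if)(s,a_i)=\mathbb E_{a_{-i}\sim\pi_{-i}(s)}\Big[r_i(s,a)+\gamma\sum_{s'}P(s'|s,a)f(s')\Big],$$

so that $Q_i^\star=T_iV_i^\star$. Let $\hat T_i$ be the abstract counterpart. Since $\pi_{-i}$ is constant on each class, the averages over $s$ and $a_{-i}$ commute (STRATA, Lemma 2). Thus for $f:\mathcal Z\to\mathbb R$,

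$$(\hat T_if)(z,a_i)=\sum_{s\in z}w(s|z)\,\big(T_i(f\circ\phi)\big)(s,a_i). \tag{3}$$

**Lemma 1 (Comparison).** *Let $P$ be a stochastic matrix and $V=r+\gamma PV$. If $f\le r+\gamma Pf+b$, then $f-V\le(I-\gamma P)^{-1}b$.*

*Proof.* We have $(I-\gamma P)(f-V)\le b$, and $(I-\gamma P)^{-1}=\sum_t\gamma^tP^t$ has nonnegative entries. □

**Lemma 2 (Best-response values).** *For every weighting and profile, $V_i^\star(s)\le\hat V_i^\star(\phi(s))+H\bar\xi_i(\phi(s))$.*

*Proof.* Put $f(z)=\max_{s\in z}V_i^\star(s)$, so that $f\circ\phi\ge V_i^\star$. By (3) and monotonicity of $T_i$,

$$(\hat T_if)(z,\sigma_i(z))\ge\sum_{s\in z}w(s|z)\,Q_i^\star(s,\sigma_i(z))=f(z)-\xi_i(z).$$

Apply Lemma 1 to the abstract chain of $(\sigma_i,\hat\pi_{-i})$ with $b=\xi_i$. It gives $f\le\hat V_i^{(\sigma_i,\hat\pi_{-i})}+H\bar\xi_i\le\hat V_i^\star+H\bar\xi_i$. □

**Lemma 3 (Welfare).** *If $w$ is $\eta$-cautious for $\hat\pi$, then $\hat W\circ\phi-W\le\min\{\eta,H\varepsilon_W\}$.*

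*Proof.* By (2), $\underline W\circ\phi\le\rho+\gamma P^\pi(\underline W\circ\phi)$ at every ground state. Also $W=\rho+\gamma P^\pi W$. Lemma 1 gives $\underline W\circ\phi\le W$, and hence $\hat W\circ\phi\le W+\eta$.

For the other bound let $m=\max_s[\hat W(\phi(s))-W(s)]$. For any $s\in z$,

$$\hat W(z)=\sum_{t\in z}w(t|z)\big[\rho+\gamma P^\pi(\hat W\circ\phi)\big](t)\le\sum_{t\in z}w(t|z)W(t)+\gamma m\le W(s)+\varepsilon_W+\gamma m.$$

Therefore $m\le\varepsilon_W+\gamma m$, that is, $m\le H\varepsilon_W$. □

### A.2 NESTING (PROPOSITION 4) AND LINEAR TRANSFER (THEOREM 1)

*Proof of Proposition 4.* Since $Q_i^\star(s,\cdot)\le V_i^\star(s)$, we have $\xi_i\ge0$. Let $s^+$ maximize $V_i^\star$ on $z$, and let $a^+$ be optimal at $s^+$. Every $s\in z$ has $Q_i^\star(s,a^+)\ge V_i^\star(s^+)-\varepsilon_i^0(z)$. Averaging over $w$ gives $\xi_i(z)\le\varepsilon_i^0(z)$, and $\varepsilon_i^0(z)\le\varepsilon_i(z)$ by definition.

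For the last claim, a maximum over actions is at least the average under $\hat\pi_i(z)$, and $\mathbb E_{a_i\sim\hat\pi_i(z)}Q_i^\star(s,a_i)\ge V_i^\pi(s)$. So

$$\max_{a_i}\sum_{s\in z}w(s|z)Q_i^\star(s,a_i)\ge\sum_{s\in z}w(s|z)V_i^\pi(s)\ge\min_{s\in z}V_i^\star(s)-\max_{s\in z}g_i(s).\qquad\square$$

*Proof of Theorem 1.* Adding and subtracting the abstract values gives

$$\sum_i\lambda_ig_i(s)=\sum_i\lambda_i\big(V_i^\star(s)-\hat V_i^\star(z)\big)+\sum_i\lambda_i\hat g_i(z)+\big(\hat W(z)-W(s)\big). \tag{4}$$

Lemma 2 bounds the first sum, because $\lambda\ge0$. Lemma 3 bounds the last term. Proposition 4 gives $\xi_i\le\varepsilon_Q$ on every class, so $\bar\xi_i\le\varepsilon_Q$. □

**Remark 1 (Correlation devices).** Let $\hat\pi(\cdot|z)$ be a distribution over joint actions. Let $F_i$ be a set of maps $\mathcal A_i\to\mathcal A_i$ containing the identity. Give player $i$ the MDP whose actions are the maps $\psi\in F_i$: a recommendation $a\sim\hat\pi(\cdot|\phi(s))$ is drawn, and $(\psi(a_i),a_{-i})$ is played. Define the values, gains and distortions in this MDP.

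Obedience is the policy that always selects the identity, so $g_i\ge0$. Equation (3) holds because the device is constant on classes. The proofs above therefore apply unchanged. Taking all maps gives correlated equilibria. Taking the identity and the constant maps gives coarse correlated equilibria in which a player may opt out separately at each step.

**Remark 2 (Model level).** Lemma 4 of STRATA states that $|V_i^\star-\hat V_i^\star\circ\phi|\le\Delta_1$. Here $\Delta_1=H(\varepsilon_r^1+\gamma\varepsilon_P^1V_{\max})$, where $\varepsilon_r^1$ and $\varepsilon_P^1$ are its unilateral reward and transition distortions and $V_{\max}$ is $H$ times the reward range. Using this in (4) gives $\mathrm{EXP}(\pi)\le\widehat{\mathrm{EXP}}(\hat\pi)+N\Delta_1$ for cautious weights. Its Theorem 1 has $2N\Delta_1$.

### A.3 EXISTENCE (THEOREM 2) AND CONSTANT-SUM GAMES (COROLLARY 3)

We use the theorem of Fink (1964). A discounted stochastic game with finitely many players and states, and finite state-dependent action sets, has a stationary mixed profile that is a Nash equilibrium from every initial state.

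*Proof of Theorem 2.* Let $(w,\hat\pi)$ be any stationary profile of $G^+$.

*Step 1 (the original players).* Player $0$ moves simultaneously with the others. Averaging over its move therefore produces exactly the rewards and kernel of $\hat G_{\phi,w}$. The gain of player $i\ge1$ in $G^+$ at $z$ is thus $\hat g_i(z)$.

*Step 2 (the added player).* Against $\hat\pi$, player $0$ faces an MDP on $\mathcal Z$. Its action $s\in z$ pays $-\rho(s)$ and leads to $\phi(s')$ with $s'\sim P^\pi(\cdot|s)$. By (2), the optimal value is $-\underline W$. The value of the policy $w$ is $-\hat W$. So the gain of player $0$ at $z$ is $\hat W(z)-\underline W(z)$.

*Step 3 (equilibrium).* It follows that $(w,\hat\pi)$ is an $\hat\varepsilon$-MPE of $G^+$ if and only if $\hat\pi$ is an $\hat\varepsilon$-MPE of $\hat G_{\phi,w}$ and $w$ is $\hat\varepsilon$-cautious for it. Fink's theorem supplies such a pair with $\hat\varepsilon=0$. Theorem 1 gives the stated bound, and also the approximate version in §4. □

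*Proof of Corollary 3.* If $\rho\equiv c$, then $\hat W=\underline W=cH$. Apply Theorem 1 with $\eta=0$. □

### A.4 LOWER BOUNDS FOR EVERY WEIGHTING (PROPOSITIONS 5, 7, 9 AND THEOREM 6)

In all constructions, rewards not mentioned are zero.

*Proof of Proposition 5.* Take $\mathcal S=\mathcal A_i=\{1,\dots,k\}$, with one class and $r_i(s,a)=\mathbf 1[a_i=s]$. The initial state and every next state are uniform. Then $V_i^\star=H$ and $Q_i^\star(s,a_i)=\mathbf 1[a_i=s]+\gamma H$, so $\varepsilon_Q=1$. A lifted policy does not see the state and earns $H/k$ from $\mu_0$. □

**A betting class.** Two constructions use the following component. For a pair of players $\{j,k\}$, let $U=\{u_j,u_k\}$ be one class. From either state, the next state is uniform on $U$, whatever is played. Each member of the pair may bet or abstain. Abstaining pays $0$. A bet by member $\ell$ pays that member $+1$ at $u_\ell$ and $-1$ at the other state.

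Put $K=\gamma H/2$. To *enter* $U$ means that both members pay $K$ and the next state is uniform on $U$.

**Lemma 4 (One member is always undervalued).** *(a) Against any profile, $\max_i\varepsilon_i(U)=2$, and entering followed by a ground best response is worth $0$ to every player. (b) For every weighting there is a member to whom entering is worth $-K$ in every abstract MPE. It is worth $0$ to all nonmembers.*

*Proof.* (a) A member's rewards and transitions in $U$ do not depend on the others. The best response bets only at the member's own state, and is worth $H/2$ from a uniform start. The action values are the immediate rewards plus $\gamma H/2$, so their spread is $2$. Entering is worth $-K+\gamma H/2=0$. Nonmembers receive nothing.

(b) Some member $\ell$ has $w(u_\ell|U)\le1/2$. The class $U$ is absorbing in the abstract game, and a bet there pays $\ell$ the amount $2w(u_\ell|U)-1\le0$. Its MPE value at $U$ is therefore $0$. □

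*Proof of Theorem 6.* Let $n=\lfloor N/2\rfloor$ and divide $2n$ players into $n$ pairs. A remaining player has no rewards and no influence. Each pair has its own betting class.

Each paired player $j$ has two further states, $x_j$ and $s_j$. Each $x_j$ is a singleton class, and all the $s_j$ form one class $z_0$. From $s_j$ the game moves to $x_j$. At $x_j$ only the action of $j$ matters:

- *Leave:* enter the betting class of $j$'s pair.
- *Stall:* player $j$ pays $K/2$, and the game moves to $s_j$.

Fix any weighting and any abstract MPE. Let $p_j$ be the probability of stalling at $x_j$. Put $m(p)=p/(1-\gamma^2p)$, which is increasing on $[0,1]$.

*Step 1 (distortion).* By Lemma 4(a), leaving has best-response value $0$ for everybody. Stalling pays nobody a positive amount, and $j$ can always leave at $x_j$. So the value $0$ at all $x_j$ and $s_j$ solves every player's Bellman optimality equation. All action values on $z_0$ are then $0$, and $\varepsilon_Q=2$.

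*Step 2 (the cost of stalling).* Under $\pi$, leaving is worth at most $0$. Hence $V_j^\pi(x_j)\le p_j\big(-K/2+\gamma^2V_j^\pi(x_j)\big)$, which gives

$$g_j(x_j)\ge\tfrac K2\,m(p_j). \tag{5}$$

*Step 3 (incentives in the abstract game).* Let $J$ contain one undervalued member from each pair, as in Lemma 4(b). If $p_j=1$ for some $j\in J$, then $m(p_j)=1/(1-\gamma^2)\ge H/2$, and we go to Step 5.

Otherwise, leaving is an optimal abstract action for every $j\in J$ at $x_j$. Thus $-K\ge-K/2+\gamma\hat V_j^{\hat\pi}(z_0)$. Summing over $J$,

$$D:=-\sum_{j\in J}\hat V_j^{\hat\pi}(z_0)\ge\frac{nK}{2\gamma}\ge\frac{nK}2. \tag{6}$$

*Step 4 (somebody must stall often).* Leaving at any $x_k$ costs the players of $J$ exactly $K$ in total abstract value, since exactly one of them belongs to that pair. Stalling costs them at most $K/2$ and returns to $z_0$. With $\bar p=\sum_kw(s_k|z_0)p_k$,

$$D\le\gamma\big[(1-\bar p)K+\bar p\,(K/2+\gamma D)\big].$$

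Using $\gamma\le1$ and $1-\bar p\le1-\gamma^2\bar p$, we get $D\le K\big(1+m(\bar p)/2\big)$. By (6), $m(\bar p)\ge n-2$. Some $k$ has $p_k\ge\bar p$, and so $m(p_k)\ge n-2$.

*Step 5 (conclusion).* In both cases (5) yields a gain of at least

$$\frac{\gamma H}4\min\{n-2,\,H/2\}=\frac\gamma{16}\min\{2n-4,\,H\}\,H\varepsilon_Q.$$

Finally, $2n-4\ge N-5$. □

*Proof of Proposition 7.* The classes are $z=\{s_0,s_1\}$ and an absorbing singleton $\{\bot\}$. Let $c=(3\gamma-2)H/4\ge0$. Player 2 has zero rewards and chooses $b\in\{0,1\}$. Player 1's reward and the next state are as follows.

| state | action 0 | action 1 |
|---|---|---|
| $s_b$ | $-c$, to $s_b$ | $1$, to $s_b$ |
| $s_{1-b}$ | $\gamma H-c$, to $\bot$ | $0$, to $s_b$ |

Given $w$, let player 2 always choose a fixed $b$ with $\omega=w(s_b|z)\le1/2$. Then $V_1^\star(s_b)=H$. Action 0 has value $\gamma H-c$ at both states. Action 1 has values $H$ and $\gamma H=H-1$. So $\varepsilon_Q=1$.

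In the abstract MDP, always playing 1 earns $\omega H$. Always playing 0 earns $\big((1-\omega)\gamma H-c\big)/(1-\gamma\omega)$. The latter policy is optimal exactly when

$$c\le H\big(\gamma-(1+\gamma)\omega+\gamma\omega^2\big).$$

The right side decreases on $[0,1/2]$ and equals $c$ at $\omega=1/2$. Hence $(0,b)$ is an abstract MPE. Its lift has $g_1(s_b)=H+cH$. □

*Proof of Proposition 9.* Fix $0<\beta<\min\{1/2,\,H/(16C)\}$. Take one betting class $U$ for players $\{1,2\}$, and singleton classes $x_1$, $x_2$ and $\bot$. The state $\bot$ is absorbing, and play starts at $x_1$.

- At $x_1$, player 1 either passes to $x_2$, or pays $\gamma\beta K$ and moves to $\bot$.
- At $x_2$, player 2 either enters $U$, or pays $K/2$ and moves to $\bot$.

Fix a weighting and an abstract MPE. Let $p$ be the probability of passing and $q$ that of entering. By Lemma 4(a), both best-response values are $0$ at $x_1$ and $x_2$, and entering is worth at most $0$ to each player under $\pi$. Also $d^\pi(U)=\gamma^2pq$. Therefore

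$$\mathrm{EXP}(\pi)\ge(1-p)\gamma\beta K+\gamma p(1-q)K/2,\qquad\bar\varepsilon(\pi)=2\gamma^2pq.$$

If $p=0$, then $\mathrm{EXP}(\pi)>0=\bar\varepsilon(\pi)$. Suppose $p>0$, and apply Lemma 4(b). If player 2 is undervalued, it strictly prefers paying $K/2$, so $q=0$. If player 1 is undervalued, passing is worth $-\gamma qK$ to it, so $p>0$ forces $q\le\beta$. In both cases $q\le\beta$, and

$$\mathrm{EXP}(\pi)\ge\gamma^2pH/8>2C\gamma^2p\beta\ge C\bar\varepsilon(\pi).\qquad\square$$

### A.5 THE DICHOTOMY (THEOREM 8)

*Step 1 (upper bound).* Fix an abstract MPE with $\varepsilon=\varepsilon_Q>0$, and write $\hat V_j=\hat V_j^{\hat\pi}=\hat V_j^\star$. Put

$$e_j=V_j^\star-\hat V_j\circ\phi,\qquad y_j=\hat V_j\circ\phi-V_j^\pi,$$

so that $g_j=e_j+y_j$. Both on-policy value vectors are discounted sums of averages of reward vectors. Hence $y(s)\in L$ for every $s$.

Lemma 2 and Proposition 4 give $e_j\le H\varepsilon$. For the other direction let $m=\max_s(-e_j(s))$. By (3), for $s\in z$,

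$$\hat V_j(z)\le\max_{a_j}\sum_{t\in z}w(t|z)Q_j^\star(t,a_j)+\gamma m\le V_j^\star(s)+\varepsilon+\gamma m.$$

So $m\le H\varepsilon$, and $|e_j|\le H\varepsilon$. Since $g_j\ge0$, we also get $y_j\ge-H\varepsilon$.

Next let $q_j(s)=\mathbb E_{a_j\sim\pi_j(s)}Q_j^\star(s,a_j)$, which varies by at most $\varepsilon$ on each class. Define

$$h_j=r_j^\pi+\gamma P^\pi(\hat V_j\circ\phi)=q_j-\gamma P^\pi e_j.$$

On each class, $h_j$ varies by at most $\varepsilon+2\gamma H\varepsilon=(1+\gamma)H\varepsilon$, and its $w$-average is $\hat V_j$. Thus $\hat V_j\circ\phi\le h_j+(1+\gamma)H\varepsilon$. Lemma 1 gives $y_j\le(1+\gamma)H^2\varepsilon$.

The vector $v=y(s)/(H\varepsilon)$ is therefore feasible for $\kappa_i((1+\gamma)H)$, and $g_i(s)\le H\varepsilon(1+v_i)$. This proves the middle inequality. Dividing a feasible vector by $1+\gamma$ proves the last one.

*Step 2 (lower bound).* Let $v\in L$ satisfy $-1\le v_j\le H$ for all $j$. Choose $u^j\in L$ with $j$th coordinate $1$. Put

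$$c_j=\gamma H-v_j\in[-1,H],\qquad\theta_j=\max\{c_j,0\}/H\in[0,1].$$

Each player has actions $\{0,1\}$. The classes are $\{s,s'\}$ and $\{t,t'\}$, with all weight on $s'$ and $t'$. Reward vectors and successors are as follows.

| state | all play 0 | any other joint action $a$ |
|---|---|---|
| $s$ | $-v$, to $s$ | $\sum_ja_ju^j$, to $s$ |
| $s'$ | $0$, to $t$ | $0$, to $s$ |
| $t$ | $0$, to $t$ | $\sum_ja_j\theta_ju^j$, to $t$ |
| $t'$ | $0$, to $t$ | $0$, to $t$ |

All rewards lie in $L$. All abstract rewards vanish, so the all-zero profile is an abstract MPE. Against it, $V_j^\star(s)=H$ and $V_j^\star(t)=H\theta_j$.

On $\{t,t'\}$, player $j$'s action values differ by $0$ for action 0 and by $\theta_j$ for action 1. On $\{s,s'\}$ they differ by $H-\gamma H=1$ for action 1, and by $|c_j-\gamma\max\{c_j,0\}|\le1$ for action 0. Hence $\varepsilon_Q=1$.

Since $V_j^\pi(s)=-Hv_j$, we have $g_j(s)=H(1+v_j)$ for every $j$. Maximizing over $v$ gives $\Gamma_i\ge H\kappa_i(H)$. When $L$ is the zero-sum hyperplane, these gains sum to $NH$, so Corollary 3 holds with equality.

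*Step 3 (uniform weights).* Subtract $\beta\sum_ja_ju^j$ from every reward vector, where $\beta>0$. Under the weights above, each one-step deviation from the all-zero profile now loses exactly $\beta$ in the abstract game.

Replace each of $s'$ and $t'$ by $M$ copies; neither has incoming transitions. As $M\to\infty$, the uniformly weighted abstract game converges to the one just considered. The strict inequalities persist, so the profile is an abstract MPE for large $M$. The ground gains and $\varepsilon_Q$ do not depend on $M$ and are continuous in $\beta$. Letting $\beta\to0$ gives the same lower bound on the supremum.

*Step 4 (the two regimes).* Drop the upper constraints from $\kappa_i$ and write $x=\mathbf 1+v$. The result is the feasible linear program

$$\max\{x_i:\ x\ge0,\ x-\mathbf 1\in L\},$$

whose dual is $\min_{\lambda\in\Lambda_i}\|\lambda\|_1$.

If $\Lambda_i\ne\emptyset$, both optima are attained and equal. Once $H$ exceeds every coordinate of an optimal $v$, both $\kappa_i(H)$ and $\kappa_i((1+\gamma)H)$ equal this value.

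If $\Lambda_i=\emptyset$, the primal is unbounded, so some $v\in L$ has $v\ge0$ and $v_i>0$. Scaling it gives $1+Hv_i/\|v\|_\infty\le\kappa_i(H)\le1+H$. Hence $\Gamma_i=\Theta(H^2)$. □

**Remark 3 (Occupancy weights).** In Step 2 take $N=1$, $v=H$ and $\mu_0=\delta_{s'}$, so that $\theta_1=0$. The policy's own occupancy puts all weight on $s'$ and $t$. The abstract rewards again vanish, so the policy is optimal in the abstract MDP built from its own occupancy. Nevertheless $g_1(s)=H^2+H$, with $\varepsilon_Q=1$.
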